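# Refuting direct genetic instruments in acyclic causal models takes polynomial time for two exposures and is coNP-complete for three

Claude

*Autonomous unpublished manuscript*

Conditional independencies among many traits can show that a genetic variant is an improper instrument for Mendelian randomization. Here, we determine how far this kind of filtering can go. We assume faithfulness and exactly known independencies, and allow arbitrary unobserved confounding. We call a variant a direct instrument if each of its pathways to the outcome meets an exposure before any other measured trait. For acyclic models with one or two exposures, we give a polynomial-time filter, ColorIV, that removes a variant exactly when no compatible model makes it a direct instrument. In faithful acyclic linear Gaussian models, no sound method of any kind can remove more. With three exposures, refutation is coNP-complete, and the exact covariance matrix does not make it tractable unless NP ⊆ BPP. We also construct variants that can be refuted only by examining almost all measured traits together.

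Mendelian randomization (MR) requires that a variant influence the outcome only through the exposures. Biobanks measure many traits in the same subjects, and the conditional independencies (CIs) among them can contradict this requirement. The difficulty is that an association between a variant and a trait can survive all conditioning for two reasons. The variant may act on the trait, or it may act on an exposure that affects the trait and is confounded with it.

Amar et al. [1] introduced two CI-based filters in their cGAUGE pipeline. UniqueIV keeps variants linked to a single trait, and therefore discards even the textbook instrument G → X → Y when X and Y are confounded. ImpIV aims to discard only improper variants. It uses the traits that separate the exposure from the outcome, so it does nothing when no such traits exist, and it gives no guarantee for the variants it keeps. The authors also suggest applying their approach to multivariable MR [2]. This raises two questions: what is the strongest possible filter of the ImpIV type, and can it be computed?

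Earlier work addresses related problems. Instrumental inequalities can refute an instrument for a discrete exposure [3,4], whereas the unrestricted three-variable model with a continuous exposure is untestable [5]. Tetrad constraints and non-Gaussianity can be used to search for instruments in linear models [6]. The closest graphical results interpret one edge of a given ancestral graph at a time [7,8]. In particular, Zhang showed that any single invisible edge can conceal a confounder [7]. Our problem requires concealing many confounders at once, with the ancestral graph itself unknown. Satisfiability encodings can answer such queries, but have no polynomial bound [9]. Hardness is known for finding certain instruments in a given graph [10,11], and for orienting an equivalence class under prescribed edge marks [12]. In our problem, neither the true graph nor the order of the traits is supplied.

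In this work, we show that refutation is a coloring problem in which the exposures are the colors. This gives a complete filter for two exposures and a matching hardness result for three.

## Results

**The refutation problem.** A causal diagram has directed edges for effects and bidirected edges for unobserved confounding. No edge points into a variant. Two diagrams are *compatible* if they imply the same CIs (see Methods). The input is any acyclic diagram D₀ that represents the observed CIs.

Fix a variant G, a set of exposures 𝐗, and an outcome Y ∉ 𝐗.

- G is *valid* for (𝐗, Y) if every directed path from G to Y meets 𝐗.
- G is *direct* for (𝐗, Y) if every child of G that is an ancestor of Y belongs to 𝐗.

The two notions agree when no other measured trait lies between G and the exposures. Unmeasured intermediates are always allowed. We leave aside instrument relevance, which can be checked separately.

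A filter is *sound* if it removes G only when no compatible diagram has the required property. It is *complete* if it removes G in all such cases.

**ColorIV: a complete filter for one or two exposures.** Suppose G is direct and cannot be separated from a non-exposure trait t that affects Y. Then t is linked by confounding to an exposure, which we regard as the color of t. Two traits of the same color are linked through that exposure, and the CIs may forbid such a link. ColorIV first sets aside the traits that need not affect Y. It then uses 2-SAT to decide whether the remaining neighbors of G can be colored.

**Theorem 1.** *Let D₀ be acyclic and |𝐗| ≤ 2. ColorIV runs in polynomial time. It keeps G if and only if G is direct for (𝐗, Y) in some acyclic diagram compatible with D₀. If it keeps G, then every nonsingular Gaussian distribution faithful to D₀ is generated by a linear model on such a diagram.*

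The last statement extends the limit beyond CI tests. Within faithful acyclic linear Gaussian models, a retained variant is direct in a model with exactly the observed distribution. No statistic can exclude that model at any sample size.

For example, let G affect X, B₁ and B₂, let X affect B₁, B₂ and Y, and let B₁ and B₂ affect Y. ImpIV does nothing, because X and Y cannot be separated. ColorIV removes G: the traits B₁ and B₂ are independent given {G, X}, so they need two colors, and only one is available.

ColorIV can also keep variants that ImpIV removes. In G → X → B → Y with X ↔ B, the trait B separates X from Y and is inseparable from G. The rule described in the main text of ref. [1] then discards a direct instrument.

**Three exposures encode graph coloring.** A standard use of multivariable MR has three exposures: LDL cholesterol, HDL cholesterol and triglycerides [2]. At that size, a sound filter cannot be both efficient and complete unless P = NP.

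**Theorem 2.** *For every fixed number k ≥ 3 of exposures, it is NP-complete to decide whether G is direct in some acyclic diagram compatible with D₀. The same holds for validity, and both problems remain NP-hard if compatible diagrams may have cycles. Unless NP ⊆ BPP, none of these problems can be solved in polynomial time from the exact covariance matrix of a Gaussian distribution faithful to D₀.*

The restriction to direct instruments in Theorem 1 is also needed.

**Theorem 3.** *With one exposure and any number of measured intermediates, it is NP-complete to decide whether G is valid in some acyclic diagram compatible with D₀.*

**Limits of small panels and of pairwise filtering.** The same construction gives two limits that need no complexity assumption.

**Theorem 4.** *(a) For every even n ≥ 4, there is an acyclic diagram with n + 5 traits, three of them exposures, for which G is valid in no compatible diagram. Yet on every panel that contains G, 𝐗 and Y and omits at least one of n specified traits, G is direct in some compatible acyclic diagram.*

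*(b) For every n, there is an acyclic diagram with one exposure and n outcomes such that no sound filter removes G for any of these outcomes. Yet in every compatible diagram, G is valid for at most one of them.*

## Discussion

For direct instruments in acyclic models with at most two exposures, ColorIV is the strongest sound CI filter. With three exposures, any efficient sound filter must leave some refutable variants in place, unless P = NP. Theorem 4(b) adds a caution for phenome-wide scans. Even after complete filtering of each exposure–outcome pair, almost all retained pairs may violate the exclusion restriction.

These results have several limitations. They concern exact CIs, and do not address the cost of learning D₀ or errors in finite samples. Theorem 1 assumes acyclicity, whereas cGAUGE allows feedback. Keeping a variant shows that it can be direct, which does not establish that it is. Non-Gaussian data may refute additional variants. Finally, the hardness results concern worst cases, and particular biobank instances may be easy.

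## Methods

**Diagrams.** A pair of vertices may carry both directed and bidirected edges. An interior vertex of a walk is a *collider* if both neighboring edges have arrowheads there. A walk is *open* given S if its colliders lie in S and its other vertices lie outside S. Two vertices are *separated* by S if no open walk joins them. A distribution is *faithful* if its CIs are exactly the separations. In a *linear model*, each variable is a linear function of its parents plus an error, and errors may be correlated only along bidirected edges.

We write pa(·) for parents and An(·) for ancestors, counting each vertex as its own ancestor. A set B is *ancestral* if An(B) = B. Its *districts* are the connected components formed by the bidirected edges within B. A vertex is *attached* to a district if it is a member or a parent of a member. We write a ∗→ b for any edge with an arrowhead at b.

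A three-vertex path is *unshielded* if its ends are nonadjacent. A path p, z₁, …, z_r, v, y with r ≥ 1 is *discriminating for v* if p and y are nonadjacent and each zᵢ is both a collider and a parent of y. Following Zhang [7], an edge b → b′ is *visible* if there is a path

p ∗→ z₁ ↔ ⋯ ↔ z_r = b (r ≥ 1)  (1)

such that every zᵢ is a parent of b′ and p is not adjacent to b′.

**Published results used.** We use the following facts about maximal ancestral graphs (MAGs).

**F1** [13,14]. In an acyclic diagram, p and q are inseparable exactly when both are attached to one district of An(p, q). This is the inducing-path criterion. The MAG of the diagram joins each inseparable pair, by p → q if p ∈ An(q), and by p ↔ q if neither is an ancestor of the other. It has the same separations and ancestors as the diagram. It can be computed, and compatibility of acyclic diagrams can be tested, in polynomial time.

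**F2** (Spirtes and Richardson; see [15, Proposition 1]). Two MAGs are compatible exactly when they have the same adjacencies and unshielded colliders, and agree on whether v is a collider on every path that is discriminating for v in both.

Call the MAGs compatible with a given MAG its *members*. Let 𝒫 have their common adjacencies, an arrowhead wherever all members have one, and a circle at every other edge end. Its edges are ↔, ∘→ and ∘–∘. We call the last kind *circle edges*.

**F3** [16,17]. 𝒫 can be computed from a member in polynomial time. If b ∘–∘ c, then a ∘→ b implies a ∘→ c, and a ↔ b implies a ↔ c.

**F4** [17, Theorem 2]. Replacing every ∘→ by →, and orienting the circle edges acyclically with no unshielded collider among them, gives a member.

**F5** [15, Lemma 1]. Changing v → w to v ↔ w in a member gives a member if all of the following hold:

1. There is no other directed path from v to w.
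2. Each parent of v is a parent of w, and a ↔ v implies a ∗→ w.
3. No discriminating path for v ends with v, w.

**F6** [13, Section 8]. Every nonsingular Gaussian distribution that satisfies the separations of a MAG is generated by a linear model on that MAG.

**Encoding the variants.** Give each variant two new parents that have no other edges. Let M₀ be the MAG of D₀ after this addition, and form its members and 𝒫.

The new vertices lie on no discriminating path. By F2, the augmented MAG of every acyclic diagram compatible with D₀ is therefore a member. Conversely, the new unshielded triples force every member to direct all variant–trait edges toward the trait. Deleting the new vertices from a member thus gives a diagram compatible with D₀.

Call an edge z → y of M₀ *forced* if 𝒫 has a path p, z₁, …, z_r = z, with r ≥ 1, such that:

- the first edge has an arrowhead at z₁, and z₁, …, z_{r−1} are colliders;
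- p is not adjacent to y, and every zᵢ is a parent of y in M₀.

**The ColorIV algorithm.** If G and Y are marginally separated, keep G. Otherwise, perform the following steps for each nonempty set U ⊆ 𝐗 of neighbors of G in 𝒫.

*Pruning.* A vertex v is *anchored* in a set W if there is a forced edge v → w with w ∈ W, or if v is the middle of an unshielded non-collider with both ends in W. Start from all vertices. Delete vertices outside U ∪ {Y} that are unanchored in the current set, one at a time, until none is left. Call the remaining set A.

*Constraints.* Let T be the set of traits in A adjacent to G, so U ⊆ T. For t ∈ T, put

F(t) = {t} ∪ {s ∈ T : t ∘→ s or t ∘–∘ s}.

Distinct b, b′ ∈ T *clash* if they are nonadjacent, or if the edge between them is visible in M₀ through a path (1) whose arrowheads at the zᵢ all appear in 𝒫.

A coloring c: T → U is *admissible* if it satisfies four conditions.

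- **C1.** c(u) = u for u ∈ U, and t ∈ F(c(t)) for t ∈ T.
- **C2.** Clashing vertices have different colors.
- **C3.** Suppose b and b′ clash, and t, t′ ∈ T are joined by a bidirected path of 𝒫 within A. If every vertex z of that path has z ∘→ b and z ∘→ b′, then c(t) = c(t′).
- **C4.** The following directed graph Γ on T is acyclic. For a circle edge s ∘–∘ t, it has a *source arc* s ⇒ t if s = c(t). It has a *cross arc* s ⇒ t if c(s) ≠ c(t) and F(s) ⊄ F(t).

*Decision.* Keep G if some U has an admissible coloring, and remove it otherwise. Supplementary Note 1 contains all proofs.

## Supplementary Note 1

### 1. Auxiliary lemmas

Lemma 1 is the usual induction along discriminating paths [15,16], and Lemma 2 is a standard property of inducing paths. The pruning in Lemma 3 is related to recursive vertex elimination [18], and its proof adapts the mark-change strategy of Zhang and Spirtes [15].

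**Lemma 1.** *The definition of a forced edge is unchanged if M₀ is replaced by any member. In particular, forced edges occur in every member.*

*Proof.* Suppose one member has all the edges zᵢ → y, and consider another. The triple p, z₁, y is an unshielded non-collider with an arrowhead at z₁, so z₁ → y.

For i > 1, induction shows that p, z₁, …, zᵢ, y is discriminating in both members. By F2, zᵢ is a non-collider on it. Hence zᵢ → y or zᵢ → z_{i−1} → y. In either case zᵢ is an ancestor of its neighbor y, so zᵢ → y. ∎

**Lemma 2.** *Let D be acyclic with MAG M, and let B be an ancestral set containing p and z. If M has p ∗→ z, then in D the vertex p is attached to the district of z in B. If M has p ↔ z, they lie in the same district.*

*Proof.* By F1, both are attached to a district Q of An(p, z). Since z ∉ An(p), the vertex z has no child in An(p, z). Thus z ∈ Q. If p ↔ z, the same argument gives p ∈ Q. Finally, Q lies within a district of B. ∎

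**Lemma 3.** *(a) In every member, A ⊆ An(U ∪ {Y}).*

*(b) Orient the circle edges within A acyclically, with no unshielded collider among them. There is a member N in which A is ancestral, and in which the arrowheads at vertices of A are exactly those of 𝒫 and of this orientation.*

*Proof.* (a) An anchored vertex has a child in A in every member. Following children must end in U ∪ {Y}.

(b) Give the vertices of A rank 0. Give the deleted vertices ranks 1, 2, … in reverse order of deletion. Each deleted vertex is then unanchored among the vertices of at most its rank.

Orient the remaining circle edges toward higher rank. An unshielded triple of circle edges is a non-collider in every member. A new unshielded collider at a deleted vertex would therefore anchor it. So there is none, and F4 gives a member.

Call a directed edge *descending* if it points to a lower rank. We convert these edges to bidirected edges one at a time. At each step, take v of highest rank with a descending edge. Among the heads of its descending edges, take w earliest in a topological order of the current graph.

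Circle edges never descend, so they stay directed. Every current arrowhead absent from 𝒫 either comes from a circle edge or lies at the higher end of a converted edge. In the second case, that end has rank at least that of v. We check the three conditions of F5.

*Condition 1.* Another directed path from v to w cannot begin by descending, by the choice of w. It cannot begin by ascending, because no edge descends from a vertex above v.

*Condition 2.* Suppose a ∗→ v with a not adjacent to w. If this arrowhead is in 𝒫, then v → w is forced. Otherwise a has lower rank than v, and a, v, w is an unshielded non-collider. Both cases anchor v. So a is adjacent to w.

If a → v, then a ∈ An(w), so a → w. If a ↔ v, then w → a would make v an ancestor of a, so a ∗→ w.

*Condition 3.* Suppose p, z₁, …, z_r, v, w is a shortest discriminating path. Each zᵢ is a parent of w, so its rank is below that of v. The edges zᵢ ↔ z_{i+1} and the arrowhead in v ∗→ z_r therefore appear in 𝒫.

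If the arrowhead in p ∗→ z₁ also appears in 𝒫, then v → w is forced, which anchors v. Otherwise p ∘–∘ z₁, and p has lower rank than v. If r ≥ 2, F3 gives p ↔ z₂ and a shorter discriminating path. If r = 1, F3 makes p adjacent to v, and the unshielded non-collider p, v, w anchors v. Every case is contradictory.

When the conversions end, no edge descends, so A is ancestral. No conversion has added an arrowhead at a vertex of A. ∎

**Lemma 4.** *Let B be ancestral in a MAG. For b ∈ B, let att(b) be the set attached to the district of b in B. If b → b′ is invisible, and b and b′ lie in different districts of B, then att(b) ⊆ pa(b′).*

*Proof.* We first treat members of the district, by induction on bidirected distance from b. Suppose z ↔ z₁ ↔ ⋯ ↔ b is a shortest path in the district, and all its vertices after z are parents of b′. Invisibility makes z adjacent to b′. The edge is not b′ → z, since z₁ would then be an ancestor of z. It is not z ↔ b′, since the districts differ. Hence z → b′.

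Now let p be a parent of a member, outside the district. It is a proper ancestor of b′, and invisibility makes it adjacent to b′. Hence p → b′. ∎

### 2. Proof of Theorem 1

In every diagram, G is marginally connected to Y exactly when G ∈ An(Y). If they are separated, G is trivially direct in the MAG of D₀, and F6 gives the Gaussian claim. Assume from now on that they are connected.

**A direct instrument gives an admissible coloring.** Let G be direct in a compatible acyclic diagram D, with MAG M. In this part, ancestors and districts refer to D.

Let U be the set of children of G in An(Y). It is a nonempty subset of 𝐗, and Lemma 3(a) gives T ⊆ An(Y). For t ∈ T ∖ U, Lemma 2 shows that G has a child in the district of t in An(t). This child lies in U; call it c(t). Put c(u) = u on U. By construction:

(★) In any ancestral set, vertices of T with the same color lie in one district.

*C1.* For t ∉ U, the vertices t and c(t) share a district of An(t). So M has c(t) → t, and t ∈ F(c(t)).

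*C2.* We show that clashing vertices b and b′ lie in different districts of An(b, b′). If they are nonadjacent, this is F1.

Otherwise, take the path (1) that witnesses the clash. By Lemma 1, its vertices zᵢ are ancestors of b′. By Lemma 2, p is attached to the district of b in An(p, b′). That district cannot contain b′, since p and b′ are nonadjacent. As An(b, b′) ⊆ An(p, b′), the claim follows. Together with (★), it gives C2.

*C3.* Let z be a vertex of the bidirected path. We show that z ∈ An(b, b′). If b and b′ are nonadjacent, then b, z, b′ is an unshielded non-collider, which suffices.

Otherwise, use (1). If z is one of the zᵢ, it is a parent of b′. If not, append z to (1), which makes b a collider in 𝒫. Some member has z → b′, because z ∘→ b′. By Lemma 1 this edge is forced, and so it occurs in M.

By Lemma 2, t and t′ now share a district of An(b, b′). If their colors differed, this district would contain both available colors. By (★), it would contain both b and b′, contradicting the claim proved for C2.

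*C4.* We show that every arc of Γ is a directed edge of M. For source arcs, this was shown under C1.

For a cross arc s ⇒ t, choose s′ ∈ F(s) ∖ F(t), so s′ ≠ s, t. If s′ were adjacent to t, then 𝒫 would have s′ ∗→ t. F3 would give s′ ∗→ s, contrary to s′ ∈ F(s). So s′ and t are nonadjacent. They have different colors, and hence c(s′) = c(s).

The triple t, s, s′ is an unshielded non-collider. If M had t ∗→ s, it would have s → s′. By Lemma 2 and (★), t would be attached to the district of s′ in An(t, s′), contradicting F1. Thus M has s → t.

**An admissible coloring gives a direct instrument.** Let c be admissible for U.

*Step 1: choosing a member.* By F3 applied to G ∘→ t, no circle edge within A joins T to A ∖ T.

Orient the circle edges within A ∖ T along a topological order of M₀. The resulting arrowheads occur in M₀, so they form no unshielded collider.

Orient the circle edges within T along a topological order of Γ. Then:

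(◇) If s → t is such an edge, and some t′ ∈ F(t) ∖ {s} is not adjacent to s, then c(s) = c(t).

Indeed, otherwise t ⇒ s would be a cross arc. An unshielded collider s → t ← s′ among these edges would give c(s) = c(t) = c(s′), contradicting C2.

Lemma 3(b) now supplies a member N. Its bidirected edges within A are those of 𝒫. By C1 and the source arcs, it has c(t) → t for every t ∈ T ∖ U.

*Step 2: extending C2 and C3.* Suppose b, b′ ∈ T are nonadjacent, or are joined by an edge visible in N. We claim:

- (i) c(b) ≠ c(b′).
- (ii) Two vertices of T have the same color if they are joined by a bidirected path consisting of common parents of b and b′ in N.

Consider a path as in (ii) with at least one edge, and let z ↔ z′ be any of its edges. We cannot have z ∘–∘ b, because F3 would give z′ ↔ b. So every vertex z of the path has z ∘→ b, and likewise z ∘→ b′. If b and b′ clash, the claims are now C2 and C3.

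Otherwise, say b → b′ is visible in N, and take a shortest path (1). Its vertices zᵢ lie in A, so the edges between them appear in 𝒫. The arrowhead in p ∗→ z₁ does not appear in 𝒫, or Lemma 1 would give a clash. Thus p ∈ A and p ∘–∘ z₁. If r ≥ 2, F3 would shorten the path. So r = 1 and p ∈ T.

By (◇), c(p) = c(b). The nonadjacent pair p, b′ clashes, which proves (i). By F3, z ∘→ b implies z ∘→ p. So C3 for the pair p, b′ proves (ii).

*Step 3: confounding each color class.* Delete the auxiliary parents of the variants from N. Form N⁺ by adding a bidirected edge between every two vertices of the same color. We claim that this creates no new inseparable pair.

Let p and q be nonadjacent in N. Put B = An(p, q), and compute att in N within B. By (i) and Lemma 4, two vertices s, t of the same color in B either share a district, or satisfy one of

att(s) ⊆ pa(t) ⊆ att(t),  att(t) ⊆ pa(s) ⊆ att(s).  (2)

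So the sets att(·) within one color are nested.

Districts of N⁺ arise by merging districts of N that share a color. Suppose p and q are attached to one merged district. They are not attached to one district of N, so by nestedness the merged district involves both colors. Some district Q of N must then contain vertices t and t′ of different colors.

Choose b and b′ in B, with the colors of t and t′ respectively, whose sets att(·) are largest. One of p, q lies in att(b) and the other in att(b′). Hence neither set contains the other. By Lemma 4, b and b′ are nonadjacent or joined by a visible edge.

Since att(t) = att(t′) ⊆ att(b′), we have att(b) ⊄ att(t). By (2), Q ⊆ att(t) ⊆ pa(b). Symmetrically, Q ⊆ pa(b′). This contradicts (ii), and proves the claim.

*Step 4: removing the pleiotropic edges.* Put K(v) = {v, c(v)} for v ∈ T, and K(v) = {v} otherwise. Define a diagram D₁ as follows.

- Its directed edges are those of N, except G → t for t ∈ T ∖ U.
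- It has v ↔ w whenever K(v) and K(w) intersect or are joined by a bidirected edge of N.

The paths G → c(t) → t remain, so ancestors are unchanged. Any ancestral set containing v contains K(v). Therefore D₁ and N⁺ have the same districts in every ancestral set. They also have the same attached sets, because t shares its district with c(t), which is still a child of G.

By Step 3 and F1, the MAG of D₁ is N. Thus D₁ is acyclic and compatible with D₀. Since An(Y) ⊆ A, and the children of G in A are exactly U, the variant is direct in D₁.

**The distribution is preserved.** By F6, a nonsingular Gaussian distribution faithful to D₀ has linear equations on N, with errors ε_v. Write γ_t for the coefficient of G in the equation of t.

For u ∈ U, we have γ_u ≠ 0. Otherwise we could delete G → u, after which G and u are separable by F1, contrary to faithfulness.

For t ∈ T ∖ U, put u = c(t). Solve the equation of u for G, and substitute into the equation of t. The edge u → t is invisible by (i), so pa(u) ⊆ pa(t). The new equation therefore uses only parents of t in D₁. Its error is

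ε_t − (γ_t/γ_u) ε_u.

The error of each vertex v is now a combination of the old errors indexed by K(v). Errors are thus correlated only along bidirected edges of D₁. The same random variables satisfy a linear model on D₁.

**Running time.** There are at most three sets U. Forced edges, clashes and the pairs in C3 are found by reachability searches. Each instance of C1–C3 constrains the colors of at most two vertices. For C4, we show that a shortest directed cycle of Γ has at most two vertices outside U.

This is clear for a cycle of length two. If Γ has no such cycle, each cross arc s ⇒ t has F(t) ⊊ F(s). Every cycle then contains a source arc.

Suppose s₀ ⇒ s₁ ⇒ s₂ ⇒ s₃ are consecutive cross arcs. Then s₃ ∈ F(s₃) ⊊ F(s₀), and the two ends have different colors. The edge between the ends is not s₀ ∘→ s₃, because F3 would give s₀ ∘→ s₂ and then s₀ ∘→ s₁. So it is a circle edge, and s₀ ⇒ s₃ is a shortcut. Runs of cross arcs on a shortest cycle therefore have length at most two.

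Source arcs start in U and preserve color, while cross arcs change color. A shortest cycle with one source arc thus has exactly two cross arcs. One with two source arcs has a single cross arc after each. In both cases, at most two vertices lie outside U.

Given C1, condition C4 therefore says that Γ is acyclic on U ∪ {s, t} for every pair s, t. This depends only on c(s) and c(t). All four conditions form a 2-SAT instance of polynomial size, which can be solved in polynomial time. ∎

### 3. Proofs of the lower bounds

Let H be a graph on {1, …, n}. The diagram D(H, k) has a variant G, exposures 𝐗 = {X₁, …, X_k}, and further traits B₁, …, B_n, Z and Y. For all j and v, it has the edges

G → X_j,  G → B_v,  X_j → B_v,  B_v → Y,  Z ↔ B_v.

It also has B_v ↔ B_w whenever v ≠ w and vw is not an edge of H.

**Lemma 5.** *For I ⊆ {1, …, n}, the following are equivalent.*

1. *The induced graph H[I] is k-colorable.*
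2. *Some compatible acyclic diagram makes G direct for (𝐗, B_v) for all v ∈ I.*
3. *Some compatible diagram, possibly cyclic, makes G valid for (𝐗, B_v) for all v ∈ I.*

*When I = {1, …, n}, the outcomes B_v in statements 2 and 3 may be replaced by the single outcome Y.*

*Proof.* Given a proper coloring c of H[I], replace G → B_v by X_{c(v)} ↔ B_v for each v ∈ I. Ancestors are unchanged, and G remains inseparable from B_v. By F1, each originally nonadjacent pair is separable both before and after the change:

- The ancestral set of a pair among G, 𝐗 and Z is unaffected and has no bidirected edge.
- Y is attached only to the district {Y}, whose parents are the B_v.
- If vw is an edge of H, then B_v and B_w have no children in An(B_v, B_w), and they lie in different districts there.

The new diagram therefore has the same MAG. In it, G is direct for the stated outcomes, including Y when I is the whole vertex set. This proves 1 ⇒ 2, and 2 ⇒ 3 is immediate.

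For 3 ⇒ 1, let D′ be any compatible diagram. We first make two observations.

*No B_v is an ancestor of an exposure in D′.* There is a collider-free walk from Z to B_v. Extending it along a directed path to an exposure would contradict the marginal separation of Z from 𝐗.

*Every B_v is an ancestor of Y in D′.* Let S consist of those that are. On a walk from G to Y that is open given S, every vertex is an ancestor of G or Y. The walk therefore avoids the other B_v, and is also open given {B₁, …, B_n}. That set separates G from Y, so no such walk exists. Hence S separates G from Y, in D′ and therefore in D(H, k). The paths G → B_v → Y force S to contain every B_v.

By these observations, validity for Y implies validity for every B_v.

Now suppose G is valid for B_v. Since G and B_v are inseparable, there is a walk from G to B_v that is open given 𝐗. Choose it not to revisit G. It must contain a collider, since otherwise it would be a directed walk avoiding 𝐗. Let X_{c(v)} be its first collider.

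If c(v) = c(w) for v ≠ w, join the portions of the two walks that follow this collider. The result is a walk from B_v to B_w that is open given 𝐗 ∪ {G}. In D(H, k), that set separates B_v from B_w whenever vw is an edge of H. So c is a proper coloring of H[I]. ∎

**Proof of Theorem 2.** Graph k-colorability is NP-complete for every fixed k ≥ 3, so Lemma 5 gives hardness. For membership in NP in the acyclic case, guess a diagram and test compatibility using F1.

For the covariance claim, let d be the number of vertices of D(H, k). Replace each bidirected edge by its own latent parent. Use independent standard normal errors, and draw all edge coefficients independently and uniformly from {1, …, 4ᵈ}. The covariance entries are polynomials of degree at most 6 in these coefficients, and have O(d) bits.

There are at most d²2ᵈ pairwise CI statements. Each is equivalent to the vanishing of a covariance minor, of degree at most 6d. When the corresponding separation fails, this polynomial is nonzero, by the completeness of d-separation for linear Gaussian models [19]. Fixing the error variances loses nothing, because variables can be rescaled.

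By the Schwartz–Zippel lemma, the distribution is unfaithful with probability at most 6d³/2ᵈ. Adding isolated vertices to H makes this less than 1/3. A polynomial-time algorithm on faithful covariance matrices would therefore put k-colorability in BPP. ∎

The covariance problem is equally hard if the compatible diagram must reproduce the whole distribution. When H is colorable, substituting the equation of X_{c(v)} into that of B_v eliminates G. This gives the same distribution on the diagram built in Lemma 5.

**Proof of Theorem 3.** Membership in NP is as above. Start from D(H, 3), rename X_j as C_j, and delete the edges C_j → B_v. Add traits P₁, …, P_n and one exposure X, with edges

C_j → P_v,  P_v → X,  X → B_v,  P_v ↔ B_v

for all j and v.

Given a proper 3-coloring c, replace G → B_v by C_{c(v)} ↔ B_v. This makes G valid for (X, Y) and preserves ancestors. In An(B_v), the set attached to the district of B_v is {B_v, P_v, C₁, C₂, C₃, G, X}, both before and after the change. If vw is an edge of H, then B_v and B_w remain in different districts of An(B_v, B_w). Pairs involving Y or Z, and pairs involving no B_v, keep their status as in Lemma 5. By F1, the diagram is compatible.

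Conversely, suppose G is valid in a compatible diagram. The two observations in Lemma 5 apply unchanged, so no B_v is a child of G. The only other vertices inseparable from G are the C_j. Hence all children of G are among them.

Put S = {C₁, C₂, C₃, P₁, …, P_n, X}. For each v, choose a walk from G to B_v that is open given S and does not revisit G. Its second vertex is a collider C_{c(v)}. If c(v) = c(w), joining the two walks connects B_v to B_w given S ∪ {G}. That set separates them whenever vw is an edge of H. So c is a proper 3-coloring. ∎

**Proof of Theorem 4.** (a) Let H consist of an odd cycle of length n − 1 and one vertex adjacent to the whole cycle. It is not 3-colorable, but deleting any vertex makes it so. By Lemma 5, G is valid in no diagram compatible with D(H, 3).

Now hide B_v. The latent projection, which preserves separations among the remaining variables, is D(H − v, 3) with additional edges into Y. These include G → Y, X_j → Y and Z ↔ Y. Thus Y has no children and is adjacent to every other vertex.

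Apply the replacement in Lemma 5 using a 3-coloring of H − v, and also replace G → Y by X₁ ↔ Y. The vertex Y remains inseparable from every other vertex. The ancestral sets of all other pairs omit Y, so the earlier compatibility check applies to them. The only children of G are now the exposures, and this remains true after hiding further traits outside 𝐗 ∪ {Y}.

(b) Take k = 1, let H be complete, and use B₁, …, B_n as the outcomes. The graph H[I] is 1-colorable exactly when |I| ≤ 1. By Lemma 5, each outcome separately has a compatible acyclic diagram in which G is direct, but no compatible diagram makes G valid for two of them. ∎
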